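\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\UU}{\mathfrak{U}}
\newcommand{\VV}{\mathfrak{V}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\WW}{\mathfrak{W}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LP}{\mathcal{LP}}
\newcommand{\FP}{\mathcal{FP}}

\title{Fuzzy Arrovian Theorems for all t-norms and t-conorms under the weak Pareto condition}
\author{Claude}
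\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify in terms of possibility and impossibility the fuzzy Arrovian models given by a t-norm $T$ and a t-conorm $S$, under independence of irrelevant alternatives and the weak Pareto condition. With at least three alternatives and two individuals, the decisive coalitions always form an ultrafilter if, and only if, $S$ has no 1-divisors and every $a<1$ is nilpotent for $T$, with a common exponent when the society is infinite. In particular, the impossibility theorem stated by Ravent\'os-Pujol for complete preferences and any t-norm fails for the minimum and for the product.

We replace that theorem with one which holds for complete preferences and any t-norm. It attaches an ultrafilter to each vector of individual degrees, and it characterizes the aggregation functions, social degrees included, on the pairs of alternatives where nobody is indifferent.
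\end{abstract}

\section{Introduction}

Arrow's theorem \cite{Arrow} says that a finite society can rank three or more alternatives pair by pair, respecting unanimity, only by obeying a dictator. Kirman and Sondermann \cite{KS} found the form that this takes in a society of any size: the decisive coalitions are an ultrafilter.

Fuzzy preferences were proposed as a way out, and whether they provide one depends on how the axioms are translated. Dutta \cite{Dutta} obtained non-dictatorial rules, whereas Banerjee \cite{Banerjee} and Richardson \cite{Richardson} recovered dictators by changing the strict preference or the connectedness condition (see also \cite{FA,DP} and the monograph \cite{Gibilisco}). In the most common family of models, a t-norm $T$ defines transitivity and a t-conorm $S$ defines connectedness.

Two earlier works treat all t-norms at once. Duddy, Perote-Pe\~na and Piggins \cite{DPP}, with axioms different from those used here, show that non-dictatorial aggregation is possible exactly when $T$ has a zero divisor. Ravent\'os-Pujol \cite{RP} considers complete preferences, which correspond to t-conorms without 1-divisors. His main theorem \cite[Theorem 4.9]{RP} asserts, for any $T$, that independence and the weak Pareto condition give an ultrafilter of decisive coalitions. He leaves open the classification of all the pairs $(T,S)$, as well as the description of the possible social degrees.

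In this article we carry out that classification under the same two axioms. Call $T$ \emph{nil} if each $a<1$ has a $T$-power equal to $0$, and let $E_S$ be the set of all $b$ such that $S(a,b)=1$ for some $a<b$. For a finite society, the families of decisive coalitions that occur are exactly the following (Theorems \ref{th:linear} and \ref{th:all}, which also treat infinite societies).

\begin{center}
\begin{tabular}{lll}
\hline
1-divisors of $S$ & t-norm $T$ & decisive coalitions\\
\hline
no & nil & any ultrafilter\\
no & not nil & any filter\\
yes & $T(b,b)=b$ for all $b\in E_S$ & any filter\\
yes & $T(b,b)<b$ for some $b\in E_S$ & any proper simple game\\
\hline
\end{tabular}
\end{center}

Two points deserve attention. First, the second row contradicts \cite[Theorem 4.9]{RP}, which is false as stated. Example \ref{ex:counter} refutes it with two individuals. Among continuous t-norms, its conclusion holds for finite societies only when $T$ is isomorphic to the \L ukasiewicz t-norm, and for infinite societies it never holds.

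Second, there is a theorem on complete preferences which is valid for every t-norm. The ultrafilter must be allowed to depend on the individual degrees. We find necessary and sufficient conditions on this dependence and on the social degrees (Theorems \ref{th:necessity} and \ref{th:sufficiency}). This describes all the aggregation functions on the pairs where nobody is indifferent. In a finite society, such a pair is decided by a fixed order of priority among individuals and levels of intensity.

Section \ref{sec:prelim} fixes the models, and Section \ref{sec:linear} collects the properties of complete preferences that we need. Section \ref{sec:agg} studies their aggregation. Section \ref{sec:all} adds the t-conorms with 1-divisors and finishes the classification. Conclusions and open questions follow.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a set of at least three alternatives and $N$ is a society, finite or not, of at least two individuals. We fix a t-norm $T$ and a t-conorm $S$, neither of them assumed continuous (see \cite{KMP}). We write $a*b=T(a,b)$, and $a^m$ always means $a*\dots*a$ with $m$ factors. Operations and inequalities in $[0,1]^N$ are coordinatewise. The t-conorm \emph{has 1-divisors} if $S(a,b)=1$ for some $a,b<1$.

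\begin{definition}
The t-norm $T$ is \emph{nil} if for every $a<1$ there is an $m$ with $a^m=0$. It is \emph{uniformly nil} if the same $m$ works for all $a<1$.
\end{definition}

The minimum and the product are not nil, and the drastic t-norm is uniformly nil. A continuous t-norm is nil exactly when it is isomorphic to the \L ukasiewicz t-norm $\max\{0,a+b-1\}$ \cite[Chapter 5]{KMP}. It is never uniformly nil, since $a^m\to1$ as $a\to1$.

\begin{definition}
A fuzzy preference $R:X\times X\to[0,1]$ is \emph{reflexive} if $R(x,x)=1$, \emph{$T$-transitive} if $R(x,z)\ge R(x,y)*R(y,z)$, \emph{$S$-connected} if $S(R(x,y),R(y,x))=1$, and \emph{complete} if $\max\{R(x,y),R(y,x)\}=1$, in each case for all $x,y,z$.

We denote by $\FP_{T,S}$ the set of reflexive, $T$-transitive and $S$-connected preferences. Its complete members are called \emph{linear}, and they form the set $\LP_T$.
\end{definition}

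If $S$ has no 1-divisors, then $\FP_{T,S}=\LP_T$. As in \cite{RP}, the strict preference is $P_R(x,y)=p(R(x,y),R(y,x))$, where $p$ is any fixed $[0,1]$-valued function which is non-decreasing in its first variable, non-increasing in its second, and satisfies $p(1,0)=1$ and $p(a,b)>0\Leftrightarrow a>b$. We write $x\succ_R y$ when $P_R(x,y)>0$, that is, when $R(x,y)>R(y,x)$.

An aggregation function in a set $\FP$ of preferences is a map $f:\FP^N\to\FP$. When the profile $\mathbf R=(R_i)_{i\in N}$ is understood, we abbreviate $f(\mathbf R)$ to $f$ and $\succ_{R_i}$ to $\succ_i$, and we put $N(x,y)=\{i:x\succ_i y\}$.

\begin{definition}
Let $f$ be an aggregation function. The conditions below refer to all profiles and all pairs of alternatives.
\begin{itemize}
\item[-] $f$ satisfies \emph{independence of irrelevant alternatives} (IIA) if the restriction of $f(\mathbf R)$ to $\{x,y\}$ depends only on the restrictions of the $R_i$ to $\{x,y\}$.
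\item[-] A coalition $U\subseteq N$ is \emph{decisive} if $U\subseteq N(x,y)$ implies $x\succ_f y$. The family of decisive coalitions is $\DD_f$.
\item[-] $f$ is \emph{weakly Paretian} if $N$ is decisive, and \emph{strongly Paretian} if $P_f(x,y)\ge\inf_{i\in N}P_{R_i}(x,y)$.
\item[-] An individual $k$ is a \emph{dictator} if $\{k\}$ is decisive, and a \emph{strong dictator} if $P_f\ge P_{R_k}$.
\item[-] $f$ is \emph{Arrovian} if it satisfies IIA and is weakly Paretian.
\end{itemize}
\end{definition}

A \emph{proper simple game} is a family of coalitions which contains $N$, is closed under supersets, and in which any two members meet. It is a \emph{filter} if it is closed under finite intersections, and a filter is an \emph{ultrafilter} if it contains each coalition or its complement. For an Arrovian $f$, the family $\DD_f$ is a proper simple game, because disjoint coalitions may hold opposite preferences. Hence $\DD_f$ contains an ultrafilter, as \cite[Theorem 4.9]{RP} asserts, only if it is one. For finite $N$ this means that $f$ has a dictator.

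We will use the following crisp result.

\begin{theorem}[Kirman and Sondermann \cite{KS}]\label{th:KS}
Suppose that a function assigns a total preorder on $X$ to each profile of total preorders on $X$, and that it satisfies IIA and the weak Pareto condition. Then there is an ultrafilter $\UU$ on $N$ such that $x$ is socially preferred to $y$ whenever $N(x,y)\in\UU$.
\end{theorem}

\section{Linear fuzzy preferences}\label{sec:linear}

We follow \cite{RP} in viewing $R\in\LP_T$ as a ranking with degrees. The relation $x\succsim_R y\Leftrightarrow R(x,y)=1$ is a total preorder with strict part $\succ_R$. The \emph{degree} of a pair is $\min\{R(x,y),R(y,x)\}$. It equals $1$ for indifference, and a smaller degree means a more intense preference.

In a profile of linear preferences, $\beta^{xy}\in[0,1]^N$ denotes the vector of individual degrees of the pair $\{x,y\}$. Transitivity, applied in both directions, gives
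\begin{equation}\label{eq:triangle}
\beta^{xz}\ge\beta^{xy}*\beta^{yz}\qquad\text{for all }x,y,z.
\end{equation}

The necessity part of the next lemma is in \cite[Lemma 3.4 and Example 3.5]{RP}.

\begin{lemma}\label{lem:triple}
Let $R$ be reflexive on $\{x,y,z\}$, with $R(x,y)=R(y,z)=R(x,z)=1$. Then $R$ is $T$-transitive if, and only if,
\[
R(y,x)*R(z,y)\le R(z,x)\le\min\{R(y,x),R(z,y)\}.
\]
\end{lemma}
\begin{proof}
A transitivity inequality is automatic if it repeats an alternative or if its larger side is $1$. The remaining ones are $R(z,x)\ge R(z,y)*R(y,x)$, $R(y,x)\ge R(y,z)*R(z,x)=R(z,x)$ and $R(z,y)\ge R(z,x)*R(x,y)=R(z,x)$.
\end{proof}

\begin{example}[{\cite[Example 3.10]{RP}}]
Given a total preorder $\succsim$ and $a\in[0,1)$, let $R^{\succsim,a}(x,y)$ be $1$ if $x\succsim y$ and $a$ otherwise. By Lemma \ref{lem:triple}, this preference is linear. For $a=0$ we call it \emph{crisp}.
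\end{example}

We also need the extension device of \cite[Lemma 3.6]{RP}. Together with IIA, it allows us to define profiles on three alternatives only.

\begin{lemma}\label{lem:ext}
A reflexive, $T$-transitive and $S$-connected preference on $Z\subseteq X$ extends to a member $R$ of $\FP_{T,S}$ with $z\succ_R w$ for all $z\in Z$ and $w\notin Z$. It also extends to one with $w\succ_R z$ for all such $z,w$. Both extensions preserve completeness.
\end{lemma}
\begin{proof}
For $w\notin Z$, set $R(u,w)=1$ for all $u\in X$, and $R(w,z)=0$ for all $z\in Z$. Only transitivity needs checking. If $R(x,z)<R(x,y)*R(y,z)$, then $z\in Z$ because $R(x,z)<1$. Next, $y\in Z$ because $R(y,z)>0$, and $x\in Z$ because $R(x,y)>0$. This contradicts transitivity on $Z$. The second extension is obtained by transposition.
\end{proof}

\section{Aggregating linear preferences}\label{sec:agg}

In this section all aggregation functions are in $\LP_T$. We begin by showing that one ultrafilter is not enough.

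\begin{example}\label{ex:counter}
Let $N=\{1,2\}$ and let $T$ be the minimum or the product. Since $a*b>0$ whenever $a,b>0$, the relation $R_2(x,y)>0$ is a total preorder. Break its ties with $\succsim_{R_1}$, and let $f(\mathbf R)$ be the resulting crisp preference. Explicitly,
\[
x\succ_f y\iff R_2(y,x)=0,\ \text{ or }\ R_2(x,y)>0\text{ and }x\succ_1y.
\]
This function satisfies IIA and is weakly Paretian. As its values are crisp, it is also strongly Paretian. Now let $y\succ_1x$ and $R_2(x,y)=1$. If $R_2(y,x)=0$, society prefers $x$, so $1$ is not a dictator. If $R_2(y,x)=1/2$, society prefers $y$, so $2$ is not a dictator.
\end{example}

\begin{remark}
The example contradicts Proposition 4.2, Theorem 4.9 and Corollary 4.11 of \cite{RP}. The proof of that proposition applies IIA to profiles $\mathbf R'$ and $\mathbf R''$ which rank the pair $\{z,y\}$ in the same way, but may give it different degrees.
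\end{remark}

The following object will take the place of the ultrafilter. Put $\Gamma=[0,1)^N$.

\begin{definition}\label{def:system}
A \emph{$T$-system} assigns to every $\gamma\in\Gamma$ an ultrafilter $\UU_\gamma$ on $N$ and a number $\varphi(\gamma)\in[0,1)$, so that for all $\gamma,\delta\in\Gamma$:
\begin{itemize}
\item[(S1)] if $\gamma\le\delta$ and $\{i:\delta_i^2\le\gamma_i\}\in\UU_\gamma$, then $\UU_\delta=\UU_\gamma$;
\item[(S2)] if $\gamma\le\delta$, then $\varphi(\gamma)\le\varphi(\delta)$, with equality when $\{i:\gamma_i=\delta_i\}\in\UU_\gamma$;
\item[(S3)] $\varphi(\gamma*\delta)\ge\varphi(\gamma)*\varphi(\delta)$; moreover, $\varphi(\gamma*\delta)=\varphi(\gamma)$ when $\UU_{\gamma*\delta}\ne\UU_\delta$.
\end{itemize}
A \emph{completion} of $\beta\in[0,1]^N$ is a $\gamma\in\Gamma$ with $\gamma_i=\beta_i$ whenever $\beta_i<1$. An aggregation function $f$ \emph{follows} the system if, for every profile, every pair $x,y$ and every completion $\gamma$ of $\beta^{xy}$,
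\begin{equation}\label{eq:follow}
N(x,y)\in\UU_\gamma\ \Longrightarrow\ f(x,y)=1\ \text{ and }\ f(y,x)=\varphi(\gamma).
\end{equation}
\end{definition}

If nobody is indifferent between $x$ and $y$, then $N(x,y)$ and $N(y,x)$ are complementary, so \eqref{eq:follow} determines $f$ on that pair. Notice that (S1) applies whenever $\gamma\le\delta$ and the two vectors agree on a member of $\UU_\gamma$. It can also be iterated.

\begin{lemma}\label{lem:iterate}
Assume (S1). If $\gamma\le\delta$ in $\Gamma$ and $\{i:\delta_i^m\le\gamma_i\}\in\UU_\gamma$ for some $m$, then $\UU_\delta=\UU_\gamma$.
\end{lemma}
\begin{proof}
For $s=1,2,4,\dots$ let $\eta(s)=\max\{\gamma,\delta^s\}$. Then $\eta(s)^2\le\eta(2s)\le\eta(s)$, so (S1) gives all these vectors the same ultrafilter as $\eta(1)=\delta$. For $s\ge m$, the vector $\eta(s)\ge\gamma$ agrees with $\gamma$ on a member of $\UU_\gamma$. Hence that ultrafilter is $\UU_\gamma$.
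\end{proof}

The next two propositions extract a system from an Arrovian function. The first one keeps the individual degrees fixed. It contains the neutrality property stated in \cite[Proposition 4.1]{RP}.

\begin{proposition}\label{prop:fixed}
Let $f$ be Arrovian and $\gamma\in\Gamma$. There are a unique ultrafilter $\UU_\gamma$ and a unique $\varphi(\gamma)\in[0,1)$ such that \eqref{eq:follow} holds whenever $\beta^{xy}=\gamma$.
\end{proposition}
\begin{proof}
Send each profile $(\succsim_i)$ of total preorders to the total preorder associated with $f((R^{\succsim_i,\gamma_i})_{i\in N})$. Theorem \ref{th:KS} applies to this function and gives an ultrafilter $\UU_\gamma$. By IIA, in any profile with $\beta^{xy}=\gamma$ we have $x\succ_fy$ exactly when $N(x,y)\in\UU_\gamma$.

For $U\in\UU_\gamma$, let $\phi(x,y,U)<1$ be the value of $f(y,x)$ when $\beta^{xy}=\gamma$ and $N(x,y)=U$. Take $U,V\in\UU_\gamma$ and distinct $x,y,z$. Consider these two profiles, where rankings go from best to worst and all the degrees of $i$ equal $\gamma_i$:
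\[
\begin{array}{l|cccc}
&U\cap V&U\smallsetminus V&V\smallsetminus U&(U\cup V)^c\\ \hline
\text{first}&xzy&yxz&zxy&yzx\\
\text{second}&xzy&zyx&xyz&yzx
\end{array}
\]
In the first, $N(x,z)=U$ and $N(z,y)=N(x,y)=V$. In the second, $N(z,y)=U$ and $N(x,z)=N(x,y)=V$. Both give $x\succ_fz\succ_fy$, so Lemma \ref{lem:triple} yields
\[
\phi(x,y,V)\le\phi(x,z,U),\qquad\phi(x,y,V)\le\phi(z,y,U).
\]
As $x,y,z,U,V$ are arbitrary, the reverse inequalities hold too. Any two ordered pairs of distinct alternatives are linked by changes of one entry at a time, so $\phi$ is a constant $\varphi(\gamma)$. Uniqueness is clear, since every coalition equals $N(x,y)$ in some profile with $\beta^{xy}=\gamma$.
\end{proof}

The second proposition compares different degrees.

\begin{proposition}\label{prop:compare}
Let $f$ be Arrovian, and consider a profile, distinct $x,y$ and a $\gamma\in\Gamma$ with $\gamma\le\beta^{xy}$.
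\begin{itemize}
\item[i)] If $x\succsim_fy$, then $f(y,x)\ge\varphi(\gamma)$.
\item[ii)] If $U=\{i\in N(x,y):\beta_i^{xy}=\gamma_i\}$ belongs to $\UU_\gamma$, then $f(x,y)=1$ and $f(y,x)=\varphi(\gamma)$.
\end{itemize}
\end{proposition}
\begin{proof}
We keep the preferences on $\{x,y\}$ and add a third alternative $z$ with $\beta^{xz}=\beta^{yz}=\gamma$. By Lemma \ref{lem:triple}, any individual may rank $z$ last, and a member of $U$ may instead rank it between $x$ and $y$.

For i), let everybody rank $z$ last. Then $x\succsim_fy\succ_fz$, and Lemma \ref{lem:triple} gives $f(y,x)\ge f(z,x)=\varphi(\gamma)$.

For ii), let the members of $U$ rank $z$ in the middle and the others rank it last. Then $N(x,z)=N$ and $N(z,y)=U$, so $x\succ_fz\succ_fy$. Hence $f(x,y)=1$ and $f(y,x)\le f(z,x)=\varphi(\gamma)$. Part i) gives equality.
\end{proof}

We can now prove the corrected form of \cite[Theorem 4.9]{RP}.

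\begin{theorem}\label{th:necessity}
For any t-norm $T$, every Arrovian function $f$ in $\LP_T$ follows a unique $T$-system, and
\[
\DD_f=\bigcap_{\gamma\in\Gamma}\UU_\gamma.
\]
Moreover, $f$ is strongly Paretian if, and only if, $p(1,\varphi(\gamma))\ge\inf_{i\in N}p(1,\gamma_i)$ for every $\gamma\in\Gamma$. In that case, $P_f(x,y)\ge\inf_{i\in U}P_{R_i}(x,y)$ for every $U\in\DD_f$, every profile and all $x,y$.
\end{theorem}
\begin{proof}
Proposition \ref{prop:fixed} gives the only possible system. A completion of $\beta^{xy}$ lies below $\beta^{xy}$ and agrees with it on $N(x,y)$, so \eqref{eq:follow} follows from Proposition \ref{prop:compare} ii). Applying both parts of that proposition to a pair with $N(x,y)=N$ and $\beta^{xy}=\delta$ proves (S2).

We first prove two special cases of (S1).

(A) \emph{If $\gamma\le\delta$ and they agree on $W\in\UU_\gamma$, then $\UU_\delta=\UU_\gamma$.} Given $V\in\UU_\gamma$, take a pair with $\beta^{xy}=\delta$ and $N(x,y)=V$. Since $V\cap W\in\UU_\gamma$, Proposition \ref{prop:compare} ii) gives $x\succ_fy$, so $V\in\UU_\delta$. An inclusion between ultrafilters is an equality.

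(B) \emph{If $\delta^2\le\gamma\le\delta$, then $\UU_\delta=\UU_\gamma$.} Given $V\in\UU_\gamma$, let its members have ranking $xyz$ and the others $zyx$, with $\beta^{xy}=\beta^{yz}=\delta$ and $\beta^{xz}=\gamma$. Lemma \ref{lem:triple} allows this. Then $x\succ_fz$, so $x\succ_fy$ or $y\succ_fz$. In either case $V\in\UU_\delta$.

Now let $\gamma\le\delta$ and $W=\{i:\delta_i^2\le\gamma_i\}\in\UU_\gamma$. Let $\eta$ equal $\delta$ on $W$ and $\gamma$ elsewhere. Then $\UU_\gamma=\UU_\eta$ by (B), and $\UU_\eta=\UU_\delta$ by (A). This is (S1).

For (S3), let a coalition $V$ have ranking $xyz$ and the others $zyx$, with $\beta^{xy}=\gamma$, $\beta^{yz}=\delta$ and $\beta^{xz}=\gamma*\delta$. For $V=N$, social transitivity gives $\varphi(\gamma*\delta)\ge\varphi(\gamma)*\varphi(\delta)$. If $\UU_{\gamma*\delta}\neq\UU_\delta$, choose $V\in\UU_{\gamma*\delta}\smallsetminus\UU_\delta$. Then $x\succ_fz\succ_fy$, so $\varphi(\gamma)=f(y,x)\le f(z,x)=\varphi(\gamma*\delta)$. The reverse inequality comes from (S2).

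A decisive coalition belongs to every $\UU_\gamma$ by Proposition \ref{prop:fixed}. A coalition belonging to every $\UU_\gamma$ is decisive by \eqref{eq:follow}, applied to any completion.

The strong Pareto inequality is trivial unless $N(x,y)=N$, and then it is the stated inequality for $\gamma=\beta^{xy}$. Suppose that it holds, and let $U\in\DD_f$. We may assume $U\subseteq N(x,y)$, since otherwise the infimum over $U$ is $0$. Let $\gamma$ equal $\beta^{xy}$ on $U$ and $0$ elsewhere. By Proposition \ref{prop:compare} ii) and $p(1,0)=1$,
\[
P_f(x,y)=p(1,\varphi(\gamma))\ge\inf_{i\in N}p(1,\gamma_i)=\inf_{i\in U}P_{R_i}(x,y).\qedhere
\]
\end{proof}

The converse shows that Definition \ref{def:system} has not missed any constraint.

\begin{theorem}\label{th:sufficiency}
For any t-norm $T$, every $T$-system is followed by an Arrovian function in $\LP_T$.
\end{theorem}
\begin{proof}
\emph{Profiles without indifference.} Consider a profile on three alternatives in which nobody is indifferent between two of them. Formula \eqref{eq:follow} defines a reflexive and complete preference $g$ on this triple. We show that $g$ is $T$-transitive.

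Let $\mu\in\Gamma$ be the minimum of the three degree vectors. Classify the individuals by their ranking, and by whether the degree of their top two alternatives is at most that of their bottom two. One of these finitely many classes, $W$, belongs to $\UU_\mu$. Transposing all the individual preferences transposes $g$, which does not affect $T$-transitivity. So we may assume that each $i\in W$ has ranking $xyz$ and $\beta_i^{xy}\le\beta_i^{yz}$. By Lemma \ref{lem:triple},
\[
(\beta_i^{xy})^2\le\beta_i^{xy}*\beta_i^{yz}\le\beta_i^{xz}=\mu_i\qquad(i\in W).
\]
Conditions (S1) and (S2) give $\UU_{\beta^{xy}}=\UU_{\beta^{xz}}=\UU_\mu$ and $\varphi(\beta^{xz})=\varphi(\mu)$. In particular, the ranking of $g$ is $xyz$ or $xzy$.

For either ranking, the lower bound in Lemma \ref{lem:triple} follows from \eqref{eq:triangle}, (S2) and (S3). All three degrees of $g$ are at least $\varphi(\mu)$ by (S2). So, for the upper bound, it suffices to show that the pair formed by the best and the worst alternatives has degree at most $\varphi(\mu)$. We have just seen this for the ranking $xyz$.

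If the ranking is $xzy$, then $W\notin\UU_{\beta^{yz}}$. Put $\nu=\beta^{xy}*\beta^{yz}$. Using \eqref{eq:triangle} we have $\mu^2\le\nu\le\mu$, so (S1) gives $\UU_\nu=\UU_\mu\neq\UU_{\beta^{yz}}$. By (S3) and (S2), $\varphi(\beta^{xy})=\varphi(\nu)\le\varphi(\mu)$, as required.

\emph{Arbitrary profiles.} Call $\gamma$ a \emph{witness} for $(x,y)$ if it is a completion of $\beta^{xy}$ and $N(y,x)\in\UU_\gamma$. Define
\[
f(x,y)=\begin{cases}\varphi(\gamma)&\text{if $\gamma$ is a witness for $(x,y)$,}\\ 1&\text{if $(x,y)$ has no witness.}\end{cases}
\]
By (S1) and (S2), any completion above a witness has the same ultrafilter and the same value of $\varphi$. The maximum of two completions is a completion. Hence $f$ is well defined, and $(x,y)$ and $(y,x)$ cannot both have witnesses. Thus $f(\mathbf R)$ is complete. Reflexivity, IIA, the weak Pareto condition and \eqref{eq:follow} are immediate.

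It remains to prove $f(x,z)\ge f(x,y)*f(y,z)$ for distinct $x,y,z$. For each of the ordered pairs $(x,y)$, $(y,z)$, $(x,z)$ choose a completion of its degree vector, taking a witness if there is one. Let $\varepsilon\in\Gamma$ be the maximum of these three vectors. On the triple, let $L_i$ be the linear order obtained from $\succsim_{R_i}$ by breaking ties according to $xyz$, and set
\[
R_i'=\min\{R_i,R^{L_i,\varepsilon_i}\}.
\]
A minimum of $T$-transitive relations is $T$-transitive, so $R'_i$ is a linear preference with ranking $L_i$. Let $g$ be the $T$-transitive preference that the first part assigns to $\mathbf R'$.

Let $(u,v)$ be one of the three ordered pairs. Its degree vector in $\mathbf R'$ is $\gamma=\min\{\beta^{uv},\varepsilon\}$. This is a completion of $\beta^{uv}$ above the chosen one, so it is a witness exactly when $(u,v)$ has one. The coalition $N(v,u)$ is the same in both profiles, because ties were broken in favour of $u$. Therefore $g(u,v)=f(u,v)$, and the inequality for $f$ is the one for $g$.
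\end{proof}

The two theorems let us decide when a single ultrafilter is forced. The construction in the next proof combines total preorders lexicographically, a classical device in crisp Social Choice (see e.g.\ \cite{Eisermann}).

\begin{theorem}\label{th:linear}
Let $f$ range over the Arrovian functions in $\LP_T$.
\begin{itemize}
\item[a)] If $T$ is uniformly nil, or $T$ is nil and $N$ is finite, the families $\DD_f$ are exactly the ultrafilters on $N$.
\item[b)] If $T$ is not nil, they are exactly the filters on $N$.
\item[c)] If $T$ is nil but not uniformly nil and $N$ is infinite, each $\DD_f$ is a filter whose members have at most one individual in common. Every such filter having a countable member occurs. In particular, some $\DD_f$ is not an ultrafilter.
\end{itemize}
The same holds if $f$ is also required to be strongly Paretian.
\end{theorem}
\begin{proof}
By Theorem \ref{th:necessity}, $\DD_f=\bigcap_\gamma\UU_\gamma$ is a filter. In case a), every $\delta\in\Gamma$ has a power equal to $\mathbf 0$. Lemma \ref{lem:iterate} gives $\UU_\delta=\UU_{\mathbf 0}$, so $\DD_f$ is an ultrafilter.

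In case c), let $k$ and $l$ belong to all the decisive coalitions. Neither $\{k\}^c$ nor $\{l\}^c$ is decisive, so $\{k\}\in\UU_\gamma$ and $\{l\}\in\UU_\delta$ for some $\gamma,\delta$. The vector $\mu=\min\{\gamma,\delta\}$ agrees with one of them, say $\gamma$, on a member of $\UU_\mu$. Then $\UU_\mu=\UU_\gamma$ by (S1). Some power of $\delta_k$ is $0$, so Lemma \ref{lem:iterate} gives $\UU_\delta=\UU_\mu$, and $k=l$.

Conversely, let $\FF$ be a filter which the statement claims to occur. We choose an ultrafilter $\VV_0$ and a set $\mathcal K$ such that $\mathcal K\cup\{\VV_0\}$ is the set of all ultrafilters containing $\FF$. We also choose a vector $\theta\in\Gamma$ and sets $F_\VV\subseteq[0,1]^N$ for $\VV\in\mathcal K$.
\begin{itemize}
\item[-] In case a), take $\VV_0=\FF$, $\mathcal K=\emptyset$ and $\theta=\mathbf 0$.
\item[-] In case b), let $\mathcal K$ consist of all the ultrafilters containing $\FF$, and let $\VV_0$ be one of them. Fix $a<1$ whose powers are all positive. Put $\theta_i=a$ for all $i$, and let $F_\VV$ consist of the vectors $v$ with $\{i:v_i\ge a^m\}\in\VV$ for some $m$.
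\item[-] In case c), at most one principal ultrafilter contains $\FF$. Take it as $\VV_0$ if it exists, and otherwise take any ultrafilter containing $\FF$. Let $\mathcal K$ consist of the non-principal ultrafilters containing $\FF$. Choose a countably infinite set $\{i_1,i_2,\dots\}\in\FF$, put $\theta_{i_m}=1-1/m$, and put $\theta_i=0$ elsewhere. Let $F_\VV=\{v:\lim_\VV v_i=1\}$.
\end{itemize}
Each $F_\VV$ is upward closed, contains $\theta$ but not $\mathbf 0$, and does not distinguish vectors that agree on a member of $\VV$. It is also closed under $*$. This is clear in case b). In case c) it follows from monotonicity and $\sup_{a<1}a^2=1$. Indeed, if this supremum were some $s<1$, with $s^m=0$, then $a^{2m}=0$ for all $a<1$, and $T$ would be uniformly nil.

Consequently, for each profile, the relations
\[
x\succsim_\VV y\iff(R_i(x,y))_{i\in N}\in F_\VV\qquad(\VV\in\mathcal K)
\]
are total preorders. They are total because $\VV$ contains $\{i:R_i(x,y)=1\}$ or $\{i:R_i(y,x)=1\}$. List them according to a fixed well-ordering of $\mathcal K$, and append the total preorder given by $\{i:R_i(x,y)=1\}\in\VV_0$. Rank each pair by the first preorder in the list which is not indifferent, and declare indifference if there is none. This lexicographic relation is a total preorder. Let $f(\mathbf R)$ be the corresponding crisp preference. Clearly $f$ satisfies IIA.

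If $N(x,y)\in\FF$, no preorder in the list strictly prefers $y$, and the last one strictly prefers $x$. Hence $\FF\subseteq\DD_f$. In particular $f$ is weakly Paretian and, having crisp values, strongly Paretian.

If $U\notin\FF$, let each $i\in U$ prefer $x$ to $y$ with degree $\theta_i$, and let the others prefer $y$ with degree $0$. Since $R_i(y,x)\ge\theta_i$ for all $i$, we have $y\succsim_\VV x$ for all $\VV\in\mathcal K$, strictly if $U^c\in\VV$. Some ultrafilter containing $\FF$ contains $U^c$. Whether it belongs to $\mathcal K$ or is $\VV_0$, we get $y\succ_fx$. Therefore $\DD_f=\FF$.

For the last sentence of c), take the filter of the sets which contain all but finitely many points of a fixed countably infinite set.
\end{proof}

In a finite society each $\UU_\gamma$ is generated by one individual $w(\gamma)$, and (S1) can be solved explicitly. Call $a,b\in[0,1)$ equivalent if $a^m\le b$ and $b^m\le a$ for some $m$. The equivalence classes $[a]$, known as Archimedean classes, are intervals. They therefore form a linearly ordered set $\Lambda$. A \emph{priority} is a linear order on $N\times\Lambda$ in which $(i,\lambda)$ precedes $(i,\lambda')$ whenever $\lambda<\lambda'$. The proof below adapts a revealed preference argument for domains closed under unions (cf.\ \cite{Hansson68}).

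\begin{corollary}\label{cor:priority}
Let $N$ be finite. For every Arrovian function in $\LP_T$ there is a priority with the following property: if nobody is indifferent between $x$ and $y$, society ranks them as the individual $i$ for whom $(i,[\beta_i^{xy}])$ comes first. Every priority has this property for some strongly Paretian Arrovian function.
\end{corollary}
\begin{proof}
Given an Arrovian function, put $c(\gamma)=(w(\gamma),[\gamma_{w(\gamma)}])$ and $I(\gamma)=\{(j,\lambda):\lambda\ge[\gamma_j]\}$. If $\mu\le\gamma$ and $c(\mu)\in I(\gamma)$, then $\mu$ and $\gamma$ have equivalent coordinates at $w(\mu)$. So Lemma \ref{lem:iterate} gives
\begin{equation}\label{eq:choice}
\mu\le\gamma\ \text{ and }\ c(\mu)\in I(\gamma)\ \Longrightarrow\ c(\gamma)=c(\mu).
\end{equation}
Draw arrows $c(\gamma)\to(j,[\gamma_j])$ for all $\gamma$ and $j\ne w(\gamma)$, and arrows $(i,\lambda)\to(i,\lambda')$ for $\lambda<\lambda'$. A cycle would have to use arrows of the first kind. Let them come from $\gamma(1),\dots,\gamma(r)$, in this order. With indices modulo $r$, we would have $c(\gamma(s))\in I(\gamma(s-1))$ and $w(\gamma(s))\ne w(\gamma(s-1))$ for all $s$.

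Let $\mu=\min_s\gamma(s)$. Then $c(\mu)\in I(\gamma(s))$ for some $s$, and two applications of \eqref{eq:choice} give $c(\gamma(s))=c(\mu)=c(\gamma(s-1))$, a contradiction. So there are no cycles, and by Szpilrajn's theorem the arrows extend to a linear order. This is the required priority.

Conversely, given a priority, let $w(\gamma)$ be the individual $i$ for whom $(i,[\gamma_i])$ comes first. Under the hypothesis of (S1), passing from $\gamma$ to $\delta$ keeps the class of $w(\gamma)$ and moves nobody else forward. Thus (S1) holds. With $\varphi=0$ we obtain a $T$-system, and Theorems \ref{th:sufficiency} and \ref{th:necessity} finish the proof.
\end{proof}

\begin{example}
Let $N$ be finite. For the minimum, all Archimedean classes are points. One priority hands the decision to the individual with the most intense preference, with ties resolved by a fixed order on $N$. For the product the classes are $\{0\}$ and $(0,1)$, which accounts for Example \ref{ex:counter}.

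For a nil t-norm there is a single class. The $T$-systems are then given by a dictator $k$ and $\varphi(\gamma)=\psi(\gamma_k)$, where $\psi:[0,1)\to[0,1)$ is any non-decreasing function with $\psi(a*b)\ge\psi(a)*\psi(b)$. By Theorem \ref{th:necessity}, $k$ is a strong dictator if the aggregation function is strongly Paretian.
\end{example}

\section{Aggregating $S$-connected preferences}\label{sec:all}

We now allow any t-conorm. Recall that
\[
E_S=\{b\in[0,1]:S(a,b)=1\text{ for some }a<b\}.
\]
If $R\in\FP_{T,S}$ and $x\succ_Ry$, then $R(x,y)\in E_S$. For the minimum t-norm, the transitivity of $\succ_R$ is well known (see \cite{Dutta,FA}). The next lemma shows that idempotency is needed only on $E_S$.

\begin{lemma}\label{lem:quasi}
If $b*b=b$ for every $b\in E_S$, then $\succ_R$ is transitive for every $R\in\FP_{T,S}$.
\end{lemma}
\begin{proof}
Let $x\succ_Ry\succ_Rz$ and $b=\min\{R(x,y),R(y,z)\}\in E_S$. Then $R(x,z)\ge b*b=b$. If $R(z,x)\ge b$, we get $R(y,x)\ge R(y,z)*R(z,x)\ge b$ and $R(z,y)\ge R(z,x)*R(x,y)\ge b$. This contradicts whichever of the two strict preferences attains the minimum $b$. Hence $R(z,x)<b\le R(x,z)$.
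\end{proof}

In the following proof, the argument for intersections adapts the crisp one for quasi-transitive preferences \cite{Hansson76}. The rule in part a) is a version for filters of Dutta's two-valued rule \cite{Dutta}.

\begin{proposition}\label{prop:divisors}
Suppose that $S$ has 1-divisors, and let $f$ range over the Arrovian functions in $\FP_{T,S}$.
\begin{itemize}
\item[a)] If $b*b=b$ for every $b\in E_S$, the families $\DD_f$ are exactly the filters on $N$.
\item[b)] Otherwise, they are exactly the proper simple games on $N$.
\end{itemize}
\end{proposition}
\begin{proof}
a) Let $U,V\in\DD_f$, and consider a profile and distinct $x,y$ with $U\cap V\subseteq N(x,y)$. Keep the preferences on $\{x,y\}$ and add an alternative $z$. For $i\in U\cap V$, set
\[
R_i(x,z)=R_i(z,y)=R_i(x,y),\qquad R_i(z,x)=R_i(y,z)=R_i(y,x).
\]
This preference is $S$-connected and min-transitive, hence $T$-transitive. Using Lemma \ref{lem:ext}, let the members of $U\smallsetminus V$ rank $z$ last and those of $U^c$ rank it first. Then $U\subseteq N(x,z)$ and $V\subseteq N(z,y)$, so $x\succ_fz\succ_fy$. Lemma \ref{lem:quasi} gives $x\succ_fy$. By IIA, $U\cap V$ is decisive, and $\DD_f$ is a filter.

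Conversely, let $\FF$ be a filter. As $S$ has 1-divisors, $S(\alpha,\alpha)=1$ for some $\alpha<1$. Put $f(x,y)=1$ if $x=y$ or $N(x,y)\in\FF$, and $f(x,y)=\alpha$ otherwise. This preference is reflexive and $S$-connected. By Lemma \ref{lem:quasi}, $N(x,y)\cap N(y,z)\subseteq N(x,z)$. So the relation $f(x,y)=1$ is transitive, and $f(\mathbf R)$ is min-transitive. The function satisfies IIA, and $x\succ_fy$ exactly when $N(x,y)\in\FF$. Thus it is Arrovian and $\DD_f=\FF$.

b) We know that $\DD_f$ is always a proper simple game. Take $b\in E_S$ with $b*b<b$, and $a_0<b$ with $S(a_0,b)=1$. Put $a=\max\{a_0,b*b\}<b$. Given a proper simple game $\WW$, define $f(x,x)=1$ and, for $x\neq y$,
\[
f(x,y)=\begin{cases}a&\text{if }N(y,x)\in\WW,\\ b&\text{otherwise.}\end{cases}
\]
The coalitions $N(x,y)$ and $N(y,x)$ are disjoint, so at most one of $f(x,y)$ and $f(y,x)$ equals $a$. This gives $S$-connectedness. For distinct $x,y,z$ we have $f(x,y)*f(y,z)\le b*b\le a\le f(x,z)$, which gives $T$-transitivity. The function satisfies IIA, and $x\succ_fy$ exactly when $N(x,y)\in\WW$. Thus it is Arrovian and $\DD_f=\WW$.
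\end{proof}

This completes the classification.

\begin{theorem}\label{th:all}
Let $T$ be any t-norm and $S$ any t-conorm, with $|X|\ge3$ and $|N|\ge2$. The decisive coalitions of every Arrovian function in $\FP_{T,S}$ form an ultrafilter if, and only if, $S$ has no 1-divisors and one of the following holds:
\begin{itemize}
\item[i)] $N$ is finite and $T$ is nil;
\item[ii)] $N$ is infinite and $T$ is uniformly nil.
\end{itemize}
The families $\DD_f$ are described by Theorem \ref{th:linear} if $S$ has no 1-divisors, and by Proposition \ref{prop:divisors} otherwise.
\end{theorem}
\begin{proof}
The family $\{N\}$ is a filter but not an ultrafilter. If $S$ has 1-divisors, it occurs by Proposition \ref{prop:divisors}. If not, $\FP_{T,S}=\LP_T$ and Theorem \ref{th:linear} gives the result.
\end{proof}

For finite societies we can distinguish three levels of possibility. A function is \emph{anonymous} if it is invariant under permutations of the individuals.

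\begin{corollary}\label{cor:finite}
Let $N$ be finite. In $\FP_{T,S}$:
\begin{itemize}
\item[i)] there is a non-dictatorial Arrovian function if, and only if, $S$ has 1-divisors or $T$ is not nil;
\item[ii)] there is an anonymous Arrovian function if, and only if, $S$ has 1-divisors;
\item[iii)] for $|N|\ge3$, there is an Arrovian function for which all strict majorities are decisive if, and only if, $b*b<b$ for some $b\in E_S$.
\end{itemize}
\end{corollary}
\begin{proof}
Part i) is Theorem \ref{th:all}. If $S$ has 1-divisors, the functions built in Proposition \ref{prop:divisors} from the family $\{N\}$ are anonymous. If it has none, the principal ultrafilter $\UU_{\mathbf 0}$ singles out one individual, which excludes anonymity. This proves ii).

If $b\in E_S$ and $b*b<b$, then $b<1$, so $S$ has 1-divisors. Proposition \ref{prop:divisors} b) then applies to the game of strict majorities. If there is no such $b$, every $\DD_f$ is a filter. A filter cannot contain all the majorities $N\smallsetminus\{i\}$, since their intersection is empty.
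\end{proof}

\section{Conclusions}

Under IIA and the weak Pareto condition, Theorem \ref{th:all} decides possibility or impossibility for every pair $(T,S)$ and every society with at least two members. Completeness rules out anonymity in a finite society, but it does not force a dictator.

The role of nilpotency can be read from (S1). Independence and transitivity prevent the social ranking from distinguishing a vector of degrees from its powers. If those powers reach $\mathbf 0$, the pair is ranked as in a crisp profile. Otherwise, a sufficiently intense preference may overrule an individual who would have prevailed. Thus the qualitative independence stated in \cite[Corollary 4.3]{RP}, which amounts to $\UU_\gamma$ being constant, is guaranteed exactly in case a) of Theorem \ref{th:linear}.

\section{Future Research}

Three questions are not settled here. When $S$ has 1-divisors, we have not classified the models under the additional strong Pareto condition. For linear preferences, we have not described the possible outcomes on the pairs with indifferent individuals to which \eqref{eq:follow} does not apply. Finally, Theorem \ref{th:linear} c) lists all the possible filters when $N$ is countable, but gives only a partial list for uncountable societies.

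\end{document}
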